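\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[A short proof of compactness on Poisson point clouds]{A short proof of Caroccia's compactness theorem on Poisson point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of Caroccia's compactness theorem for functions on Poisson point clouds with bounded discrete $L^p$ norm and bounded non-local $p$-Dirichlet energy. Here $d\geq2$, $1<p<\infty$, and the vanishing interaction range is at least a fixed, arbitrarily small, multiple of the connectivity scale. One union bound and the pigeonhole principle produce an interpolation that is bounded in $W^{1,p}$, and Rellich's theorem then applies. No percolation theory is needed.
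\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give a short, self-contained proof of the compactness theorem of Caroccia \cite[Theorem 2.3]{Car}, which is restated below as Theorem \ref{thm:main}. Let $d\geq2$ and $1<p<\infty$. Let $\eta$ be a homogeneous Poisson point process in $\R^d$ and let $\eta_\e=\e\eta$. For $u:\eta_\e\to\R$ and $A\subseteq\R^d$ consider the energy
\begin{equation}\label{eq:energy}
\F_\e(u;A):=\frac{\e^{2d}}{s_\e^{d+p}}\sum_{x\in\eta_\e\cap A}\ \sum_{y\in\eta_\e\cap B_{s_\e}(x)}|u(y)-u(x)|^p ,
\end{equation}
where the deterministic interaction range $s_\e>0$ satisfies
\begin{equation}\label{eq:regime}
\lim_{\e\to0}s_\e=0,\qquad \beta:=\liminf_{\e\to0}\frac{s_\e}{\e(\log\e^{-d})^{1/d}}>0 .
\end{equation}
The theorem says that, almost surely, every family with bounded energy and bounded discrete $L^p$ norm in the unit cube has a subsequence converging to a $W^{1,p}$ function. The convergence is in $L^q$ on the regular Voronoi cells, for every $q<p$.

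For long interaction ranges, compactness is usually obtained by transporting the point cloud onto the Lebesgue measure \cite{GTS,ST}. The recent work \cite{MvG} extends this to ranges comparable with the $\infty$-transport distance. These results concern connected interaction graphs, whereas \eqref{eq:regime} with $\beta$ small allows isolated points. At the other extreme, when the interactions have range of order $\e$, percolation methods are used in \cite{BC,BP} in the plane and in \cite{AV} for $d\geq2$. For the whole intermediate regime $0<\beta<\infty$, the only proof we know of is the original one.

That proof divides the cube into boxes of side comparable to $s_\e$ and averages $u$ on each box containing roughly the expected number of points. The other boxes are called bad. Their total number is estimated, and subcritical percolation shows that their clusters have size $O(\log s_\e^{-1})$ \cite[Section 3]{Car}. The averages are then extended across each cluster, using the connectedness of its boundary and an isoperimetric inequality \cite[Lemmas 4.4 and 4.6]{Car}. Because of the logarithm, the extension is estimated only in a discrete $W^{1,q}$ norm with $q<p$. A compactness theorem for lattice functions gives a limit, and a further argument shows that this limit lies in $W^{1,p}$.

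Our proof never examines the clusters. By \eqref{eq:regime}, the probability that a box is underpopulated is at most a positive power of $\e$. So there is a \emph{constant} $K$ such that $K$ underpopulated boxes are never found close together. In a block of $K\times\dots\times K$ boxes we can therefore choose, one coordinate at a time, a box that shares no coordinate with any underpopulated box nearby. We call such a box \emph{free}. Between two nearby free boxes, the path that adjusts the coordinates one after another meets no underpopulated box. Hence the energy controls the difference of the two averages, with a constant independent of $\e$. Gluing the averages on the free boxes by a partition of unity gives functions that are bounded in $W^{1,p}$ itself.

The individual devices are known. The box averages and their estimate by Jensen's inequality are taken from \cite{Car}; see also \cite{BS}. Bounding groups of sparse boxes by a constant is a familiar step in the study of random geometric graphs at the logarithmic scale; see for instance \cite{BBKMW}. Undamaged coordinate hyperplanes are used for grids with faulty vertices in \cite[Theorems 2 and 7]{Epp}, and the gluing is an interpolation of Shepard type \cite{She}. Our contribution is the observation that, combined, they replace both the percolation analysis and the extension lemma. Apart from elementary inequalities, the proof uses only the Borel--Cantelli lemma and Rellich's theorem.

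Section \ref{sec:prel} fixes the notation and states the theorem. Section \ref{sec:geo} contains the union bound and the properties of free boxes. In Section \ref{sec:proof} we construct the interpolation and conclude.

\section{Preliminaries and main result}\label{sec:prel}

\subsection{General notation}
We write $Q:=[-\frac12,\frac12]^d$. For $x\in\R^d$, $|x|$ is the Euclidean norm, $\|x\|:=\max_a|x_a|$ is the maximum norm, and $B_r(x)$ is the Euclidean ball of radius $r$ about $x$. Points of $\Z^d$ are called \emph{sites}, and distances between sites are measured in the maximum norm. A \emph{lattice cube of side $L$} is an integer translate of $\{1,\dots,L\}^d$. The Lebesgue measure of a set $E$ is $|E|$.

We use Rellich's theorem in the following form \cite[Theorems 3.18 and 9.16]{Bre}: if $1<p<\infty$, every bounded sequence in $W^{1,p}(Q)$ has a subsequence converging in $L^p(Q)$ to an element of $W^{1,p}(Q)$.

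\subsection{Poisson point process}
Throughout, $\eta$ is a Poisson point process of intensity $\gamma>0$ in $\R^d$. Thus the number $\eta(E)$ of its points in a bounded Borel set $E$ is a Poisson variable of mean $\gamma|E|$, and disjoint sets give independent variables. As in \cite{Car}, all the clouds $\eta_\e:=\e\eta$ are dilations of the same realization, so that $\eta_\e(E)=\eta(\e^{-1}E)$.

\subsection{$p$-Dirichlet energy}
The energy $\F_\e$ is defined by \eqref{eq:energy}. For fixed $u$, the set function $A\mapsto\F_\e(u;A)$ is nonnegative and additive on disjoint sets, hence nondecreasing.

\subsection{Main result}
The Voronoi cell of $y\in\eta_\e$ is
\[
V(y;\eta_\e):=\{x\in\R^d:\ |x-y|\leq|x-z|\text{ for all }z\in\eta_\e\}.
\]
Distinct cells overlap in null sets. To $u:\eta_\e\to\R$ we associate the piecewise constant function
\[
\hat u:=\sum_{y\in\eta_\e\cap Q}u(y)\,\mathbf 1_{V(y;\eta_\e)} .
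\]
For $\alpha>0$, a cell of $\eta_\e$ is \emph{$\alpha$-regular} if its inradius is larger than $\alpha\e$ and its diameter is smaller than $\e/\alpha$. Such a cell has volume at most $\alpha^{-d}\e^d$. We write $\V_\e^\alpha$ for the union of the $\alpha$-regular cells; this is the set $\V_\e(\eta_\e^\alpha)$ of \cite{Car}.

\begin{definition}[{\cite[Definition 2.2]{Car}}]\label{def:conv}
Let $q>0$ and $\e_n\to0$. We write $u_{\e_n}\stackrel{q}{\longrightarrow}u$ in $Q$ if
\[
\lim_{n\to\infty}\int_{\V^\alpha_{\e_n}\cap Q}|\hat u_{\e_n}-u|^q\dd x=0\qquad\text{for every }\alpha>0 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $1<p<\infty$, and let $s_\e$ satisfy \eqref{eq:regime}. Almost every realization of $\eta$ has the following property. Let $A\supseteq Q$, and let $u_\e:\eta_\e\to\R$, $\e>0$, be such that
\begin{equation}\label{eq:bound}
M:=\sup_{\e>0}\Big\{\F_\e(u_\e;A)+\e^d\sum_{x\in\eta_\e\cap Q}|u_\e(x)|^p\Big\}<\infty .
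\end{equation}
Then from every sequence of positive numbers tending to $0$ one can extract a subsequence $\{\e_n\}$, and find $u\in W^{1,p}(Q)$, such that $u_{\e_n}\stackrel{q}{\longrightarrow}u$ in $Q$ for all $0<q<p$.
\end{theorem}

\begin{remark}
The conditions $d\geq2$ and $p>1$ are implicit in \cite{Car}. The statement there fails for $d=1$ and for $p=1$; see Remark \ref{rmk:sharp}. Theorem \ref{thm:main} is slightly more general than \cite[Theorem 2.3]{Car}: it allows $A=Q$ and $\beta=\infty$, and the subsequence can be taken inside any given sequence, even one that depends on the realization.
\end{remark}

\section{Stochastic geometry of the point cloud}\label{sec:geo}

Omitting the dependence on $\e$ from the notation, set
\[
\ell:=\Big\lfloor\frac{s_\e}{2\sqrt d\,\e}\Big\rfloor,\qquad h:=\e\ell .
\]
By \eqref{eq:regime}, $\ell\to\infty$ and $h\to0$ as $\e\to0$, and there is a deterministic $b>0$ such that, for small $\e$,
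\begin{equation}\label{eq:scales}
2\sqrt d\,h\leq s_\e\leq4\sqrt d\,h,\qquad \e^{-1}\leq e^{b\ell^d}.
\end{equation}
To each site $i$ we attach a box and its enlargement,
\[
Q_i:=hi+[-\tfrac h2,\tfrac h2)^d,\qquad Q_i^*:=\bigcup_{\|j-i\|\leq1}Q_j .
\]
By \eqref{eq:scales},
\begin{equation}\label{eq:interact}
Q_i^*\subset B_{s_\e}(x)\qquad\text{for all }x\in Q_i .
\end{equation}
We work in the lattice cube
\[
\I:=\{i\in\Z^d:\ Q_i^*\subset Q\}=\{-N,\dots,N\}^d,\qquad N:=\big\lfloor\tfrac1{2h}-\tfrac32\big\rfloor .
\]
A site $i\in\Z^d$ is \emph{good} if $\eta_\e(Q_i)\geq\gamma\ell^d/2$, and \emph{bad} otherwise. The next lemma is the only probabilistic step of the proof.

\begin{lemma}\label{lem:sparse}
There is a deterministic integer $K\geq2$ such that, almost surely, for all sufficiently small $\e$, every site of $\I$ has fewer than $K$ bad sites within distance $\ell$.
\end{lemma}

\begin{proof}
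The numbers $\eta_\e(Q_i)=\eta\big(\ell i+[-\frac\ell2,\frac\ell2)^d\big)$ depend on $\e$ only through the integer $\ell$. For fixed $\ell$ they are independent Poisson variables of mean $\lambda=\gamma\ell^d$. For such a variable $X$, Markov's inequality gives
\[
\PP(X<\lambda/2)\leq e^{\lambda/2}\,\mathbb E[e^{-X}]=e^{-(\frac12-\frac1e)\lambda}\leq e^{-\lambda/8}.
\]
Consider the event that some site $i$ with $\|i\|\leq e^{b\ell^d}$ has $K$ distinct bad sites within distance $\ell$. Summing over the choices of $i$ and of the $K$ sites, we bound its probability by
\[
\big(3e^{b\ell^d}\big)^d\,(3\ell)^{dK}\,e^{-K\gamma\ell^d/8}.
\]
If $K>8bd/\gamma$, this is summable over $\ell\geq1$. By the Borel--Cantelli lemma, almost surely the event occurs for only finitely many $\ell$. This proves the lemma, because $\ell\to\infty$ as $\e\to0$ and, by \eqref{eq:scales}, every $i\in\I$ satisfies $\|i\|\leq\e^{-1}\leq e^{b\ell^d}$.
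\end{proof}

From now on we fix $K$ and a realization for which the conclusion of Lemma \ref{lem:sparse} holds, and we put $R:=6K$.

\begin{definition}
A site $i\in\I$ is \emph{free} if every bad site $k$ with $\|k-i\|\leq R$ satisfies $k_a\neq i_a$ for all $a=1,\dots,d$. We denote by $G_\e\subset Q$ the union of the boxes $Q_i$ with $i$ free.
\end{definition}

In particular, free sites are good.

\begin{lemma}\label{lem:free}
We have $|Q\setminus G_\e|\to0$ as $\e\to0$. Moreover, for all sufficiently small $\e$:
\begin{itemize}
\item[a)] for every $x\in Q$ there is a free site $i$ with $\|x/h-i\|\leq2K$;
\item[b)] any two free sites $i,j$ with $\|i-j\|\leq R$ are joined by a nearest-neighbour path of at most $dR$ steps, whose sites are good, belong to $\I$, and lie within distance $R$ of $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $L\geq K$. Take $\e$ so small that Lemma \ref{lem:sparse} applies, $\ell\geq L+R$ and $N\geq L$. If $W\subset\I$ is a lattice cube of side $L$, at most $K-1$ bad sites lie within distance $R$ of $W$. In each direction, they rule out at most $K-1$ of the $L$ values of the coordinate. Hence
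\begin{equation}\label{eq:count}
W\text{ contains at least }(L-K+1)^d\text{ free sites.}
\end{equation}
There are $\lfloor(2N+1)/L\rfloor^d$ disjoint cubes of this kind in $\I$, and $(2N+1)h\to1$. Thus $\liminf_{\e\to0}|G_\e|\geq(1-K/L)^d$. Since $L$ is arbitrary, $|Q\setminus G_\e|\to0$.

For a), choose $k\in\I$ with $\|x/h-k\|\leq3$, and a lattice cube $W\subset\I$ of side $K$ containing $k$. By \eqref{eq:count} with $L=K$, there is a free site $i\in W$. It satisfies $\|x/h-i\|\leq K+2\leq2K$.

For b), start at $i$ and move the first coordinate by unit steps from $i_1$ to $j_1$, then the second from $i_2$ to $j_2$, and so on. This path has at most $dR$ steps. It stays in the rectangle with opposite corners $i$ and $j$, hence in $\I$ and within distance $R$ of both $i$ and $j$. While the first coordinate moves, the last one equals $i_d$, because $d\geq2$. Afterwards the first coordinate equals $j_1$. So every site of the path shares a coordinate with one of the free sites $i$ and $j$, and is therefore good.
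\end{proof}

\section{Proof of the compactness theorem}\label{sec:proof}

In the next lemma and its proof, $C$ denotes constants that depend only on $d,p,\gamma$ and $K$.

\begin{lemma}\label{lem:interp}
For all sufficiently small $\e$ the following holds. For every $u:\eta_\e\to\R$ there is a Lipschitz function $w:Q\to\R$ such that
\begin{equation}\label{eq:sobolev}
\int_Q\big(|w|^p+|\nabla w|^p\big)\dd x\leq C\Big(\F_\e(u;Q)+\e^d\sum_{x\in\eta_\e\cap Q}|u(x)|^p\Big)
\end{equation}
and, for every $\alpha\geq1/\ell$,
\begin{equation}\label{eq:close}
\int_{\V_\e^\alpha\cap G_\e}|\hat u-w|^p\dd x\leq C(1+\alpha^{-d})\,h^p\,\F_\e(u;Q).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: averages.} For a good site $i\in\I$, let $m_i$ be the mean of $u$ over $\eta_\e\cap Q_i$. Since $\e^d\eta_\e(Q_i)\geq\gamma h^d/2$, Jensen's inequality gives
\begin{equation}\label{eq:jensen1}
h^d|m_i-t|^p\leq\frac2\gamma\,\e^d\sum_{x\in\eta_\e\cap Q_i}|u(x)-t|^p\qquad\text{for all }t\in\R .
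\end{equation}
Take $t=u(y)$ and sum over $y\in\eta_\e\cap Q_i^*$. By \eqref{eq:interact} and \eqref{eq:scales},
\begin{equation}\label{eq:jensen2}
\e^d\sum_{y\in\eta_\e\cap Q_i^*}|u(y)-m_i|^p\leq\frac{2s_\e^{d+p}}{\gamma h^d}\,\F_\e(u;Q_i)\leq Ch^p\F_\e(u;Q_i).
\end{equation}
Let $j\in\I$ be a good neighbour of $i$, so that $Q_j\subset Q_i^*$. Applying \eqref{eq:jensen1} at the site $j$ with $t=m_i$, and then \eqref{eq:jensen2}, we get $h^d|m_j-m_i|^p\leq Ch^p\F_\e(u;Q_i)$. We use this on each of the at most $dR$ steps of the path in Lemma \ref{lem:free}\,b). For all free sites $i,j$ with $\|i-j\|\leq R$, we obtain
\begin{equation}\label{eq:chain}
h^d|m_j-m_i|^p\leq Ch^pE_i,\qquad\text{where}\quad E_i:=\sum_{k\in\I,\ \|k-i\|\leq R}\F_\e(u;Q_k).
\end{equation}
The boxes $Q_k$, $k\in\I$, are disjoint subsets of $Q$, so
\begin{equation}\label{eq:overlap}
\sum_{i\text{ free}}E_i\leq(2R+1)^d\,\F_\e(u;Q).
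\end{equation}

\textbf{Step 2: gluing.} For free $i$ and $x\in Q$ put
\[
\psi_i(x):=\max\{3K-\|x/h-i\|,\,0\},\qquad
\varphi_i:=\frac{\psi_i}{\sum_{j\text{ free}}\psi_j},\qquad
w:=\sum_{i\text{ free}}m_i\varphi_i .
\]
By Lemma \ref{lem:free}\,a), the denominator is at least $K$ on $Q$. Each $\psi_j$ is $h^{-1}$-Lipschitz, and at most $(R+1)^d$ of them are nonzero at any point. Hence the $\varphi_i$ form a Lipschitz partition of unity on $Q$, with $|\nabla\varphi_i|\leq C/h$.

The sets $D_i:=\{x\in Q:\psi_i(x)>0\}$ are relatively open and cover $Q$. They satisfy $Q_i\subset D_i$ and $|D_i|\leq(Rh)^d$, and $D_i$ meets $D_j$ only if $\|i-j\|\leq6K=R$. Therefore
\[
w-m_i=\sum_{j\text{ free},\ \|j-i\|\leq R}(m_j-m_i)\varphi_j\qquad\text{on }D_i ,
\]
and \eqref{eq:chain} yields
\begin{equation}\label{eq:local}
\int_{D_i}\big(|w-m_i|^p+h^p|\nabla w|^p\big)\dd x\leq Ch^pE_i .
\end{equation}
Together with \eqref{eq:jensen1} for $t=0$, and since $h\leq1$, this gives
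\[
\int_{D_i}\big(|w|^p+|\nabla w|^p\big)\dd x\leq CE_i+C\e^d\sum_{x\in\eta_\e\cap Q_i}|u(x)|^p .
\]
Summing over the free sites and using \eqref{eq:overlap} proves \eqref{eq:sobolev}.

\textbf{Step 3: comparison with $\hat u$.} Let $i$ be free and $\alpha\geq1/\ell$. An $\alpha$-regular cell $V(y;\eta_\e)$ has diameter less than $\e/\alpha\leq h$. If it meets $Q_i$, then $y\in Q_i^*\subset Q$, and so $\hat u=u(y)$ almost everywhere on the cell. Its volume is at most $\alpha^{-d}\e^d$. Thus, by \eqref{eq:jensen2},
\[
\int_{\V_\e^\alpha\cap Q_i}|\hat u-m_i|^p\dd x\leq\alpha^{-d}\e^d\sum_{y\in\eta_\e\cap Q_i^*}|u(y)-m_i|^p\leq C\alpha^{-d}h^pE_i .
\]
Combine this with \eqref{eq:local}, recalling that $Q_i\subset D_i$, and sum over the free sites. By \eqref{eq:overlap} we obtain \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a realization as in Lemma \ref{lem:sparse}. For small $\e$, let $w_\e$ be the function that Lemma \ref{lem:interp} associates with $u_\e$. By \eqref{eq:bound} and \eqref{eq:sobolev}, the $w_\e$ are bounded in $W^{1,p}(Q)$. By Rellich's theorem, every positive sequence tending to $0$ has a subsequence $\{\e_n\}$ such that $w_{\e_n}\to u$ in $L^p(Q)$ for some $u\in W^{1,p}(Q)$.

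Now fix $\alpha>0$ and $0<q<p$, and write $V_n:=\V^\alpha_{\e_n}\cap Q$ and $f_n:=|\hat u_{\e_n}-u|$. Since $\ell\to\infty$ and $h\to0$, estimate \eqref{eq:close} and the convergence of $w_{\e_n}$ give
\[
\int_{V_n\cap G_{\e_n}}f_n^p\dd x\to0 .
\]
The volume bound for regular cells gives $\int_{V_n}|\hat u_{\e_n}|^p\dd x\leq\alpha^{-d}M$, so the integrals $\int_{V_n}f_n^p\dd x$ are bounded. By H\"older's inequality and Lemma \ref{lem:free},
\[
\int_{V_n}f_n^q\dd x\leq\Big(\int_{V_n\cap G_{\e_n}}f_n^p\dd x\Big)^{q/p}+|Q\setminus G_{\e_n}|^{1-q/p}\Big(\int_{V_n}f_n^p\dd x\Big)^{q/p}\longrightarrow0 .
\]
Neither the subsequence nor $u$ depends on $\alpha$ or $q$, so the proof is complete.
\end{proof}

\begin{remark}\label{rmk:sharp}
We explain why $d=1$ and $p=1$ must be excluded; nothing above depends on this. Take $s_\e=\beta\e(\log\e^{-d})^{1/d}$ for small $\e$, let $A=(-1,1)^d$, and let $H:=\mathbf 1_{\{x_1>0\}}$. Note that $H\notin W^{1,1}(Q)$. In both examples we set $u_\e=0$ when $\e$ is not small.

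Let $d=1$ and $\gamma\beta<\theta<1$. The gaps of $\eta$ in $[0,\infty)$ are independent exponential variables, so the longest gap in $[0,T]$ almost surely has length $(1+o(1))\gamma^{-1}\log T$. Taking $T=\e^{-\theta}$, we find for small $\e$ a gap of $\eta_\e$ in $[0,\e^{1-\theta}]$ that is longer than $s_\e$. Let $u_\e$ be $0$ to the left of this gap and $1$ to its right. Its energy is zero.

Let $p=1$, and let $u_\e$ be the restriction of $H$ to $\eta_\e$. A Poisson variable $X$ of mean $\lambda$ satisfies $\PP(X>t\lambda)\leq e^{(e-1-t)\lambda}$. For $t$ large, a union bound as in Lemma \ref{lem:sparse} shows that almost surely, for small $\e$, every box meeting $3Q$ contains at most $t\gamma\ell^d$ points. Only $O(h^{1-d})$ pairs of boxes contribute to the energy, which is therefore $O(\e^{2d}h^{-d-1}h^{1-d}\ell^{2d})=O(1)$.

In both cases \eqref{eq:bound} holds, because $\e^d\eta_\e(Q)\to\gamma$, and $u_\e\stackrel{q}{\longrightarrow}H$ for every $q>0$. No subsequence has another limit. Indeed, by the ergodic theorem $|\V_\e^\alpha\cap Q|\to\PP(0\in\V_1^\alpha)$ almost surely, and this probability tends to $1$ as $\alpha\to0$. So the convergence of Definition \ref{def:conv} implies convergence in measure on $Q$.
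\end{remark}

\begin{thebibliography}{99}

\bibitem{AV} S.~Armstrong and R.~Venkatraman, \emph{Quantitative homogenization and large-scale regularity of Poisson point clouds}, arXiv:2309.12900 (2023).

\bibitem{BBKMW} J.~Balogh, B.~Bollob\'as, M.~Krivelevich, T.~M\"uller and M.~Walters, \emph{Hamilton cycles in random geometric graphs}, Ann. Appl. Probab. \textbf{21} (2011), 1053--1072.

\bibitem{BC} A.~Braides and M.~Caroccia, \emph{Asymptotic behavior of the Dirichlet energy on Poisson point clouds}, J. Nonlinear Sci. \textbf{33} (2023), article 80.

\bibitem{BP} A.~Braides and A.~Piatnitski, \emph{Homogenization of ferromagnetic energies on Poisson random sets in the plane}, arXiv:2001.08919 (2020).

\bibitem{BS} A.~Braides and M.~Solci, \emph{Compactness by coarse-graining in long-range lattice systems}, arXiv:1910.00680 (2019).

\bibitem{Bre} H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

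\bibitem{Car} M.~Caroccia, \emph{A compactness theorem for functions on Poisson point clouds}, Nonlinear Anal. \textbf{231} (2023), 113032. Numbering as in arXiv:2205.05465.

\bibitem{Epp} D.~Eppstein, \emph{Grid minors in damaged grids}, arXiv:1303.1136 (2013).

\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v{c}ev, \emph{Continuum limit of total variation on point clouds}, Arch. Ration. Mech. Anal. \textbf{220} (2016), 193--241.

\bibitem{MvG} S.~Mercer and Y.~van Gennip, \emph{Uniform Sobolev inequalities on geometric graphs}, arXiv:2607.16948 (2026).

\bibitem{She} D.~Shepard, \emph{A two-dimensional interpolation function for irregularly-spaced data}, Proc. 23rd ACM National Conference (1968), 517--524.

\bibitem{ST} D.~Slep\v{c}ev and M.~Thorpe, \emph{Analysis of $p$-Laplacian regularization in semi-supervised learning}, SIAM J. Math. Anal. \textbf{51} (2019), 2085--2120.

\end{thebibliography}

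\end{document}
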